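# Optimal Contest Success Functions for Asymmetric N-person Contests with Tullock or Lognormal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted lottery is one of many ways to award a prize on the basis of noisy performance. This paper optimizes over all of them, for $n$ players with known, heterogeneous, linear costs and a designer who selects the equilibrium. For the noise underlying Tullock's contest with any exponent, and for lognormal noise with any nonsingular covariance, we determine the closure of the set of expected efforts and winning probabilities that can arise in a pure or mixed equilibrium. First-order and participation conditions describe it exactly, although payoffs need not be concave. Effort maximization thereby becomes a convex program in $2n$ variables. For Tullock noise and $n\ge3$ the same holds for rules that use only performance ratios, with a closed-form solution for exponents up to one. For exponent one, the best weighted lottery secures the sharp fraction $e/4$ of the effort attainable by any rule. Among monotone rules based on ratios, it is always optimal with three players, but not with four or more.

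JEL Classification: C72, D72, D86

Keywords: effort maximization, asymmetric contests, contest success function, first-order approach

## 1 Introduction

The organizer of a contest usually observes results rather than efforts. She decides how results are turned into a winner. This decision, together with the noise in the results, produces the contest success function (CSF). Tullock's CSF [20] arises when the noise has an extreme value distribution and the best result wins, see Baye and Hoppe [2] and Jia [12]. If the contestants differ in ability, there is no reason to expect that rewarding the best result elicits the most effort.

Franke, Kanzow, Leininger and Väh [6] asked for the effort-maximizing CSF with $n$ heterogeneous players. They answered the question for weighted lotteries, see also [5]. Weak players may be excluded, but at least three players are active if $n\ge3$. Fu and Wu [8] extended the analysis to concave impact functions and general objectives. Franke, Leininger and Wasser [7] showed that without noise, weights and head starts can extract the highest valuation. Each of these papers works within a given family of CSFs.

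The closest work to ours is by Kirkegaard [13, 14], who fixes the noise and lets the designer choose any award rule. He finds that optimal rules compare weighted likelihood ratios, and that weighted lotteries are in general not optimal. His analysis relies on conditions that make payoffs concave in own effort. With linear costs, this covers independent Tullock noise with exponent $r\le1$. It does not cover $r>1$ or lognormal noise. Drugov, Ryvkin and Zhang [4] treat identical players, again with concave payoffs. Letina, Liu and Netzer [15] give sufficient conditions for optimality that apply when observation is precise enough. Valvassori Bolgè [21], building on [17], covers every noise level for a continuum of identical players.

We treat finitely many heterogeneous players at every noise level. Information is complete, costs are linear, the prize must be awarded, and the designer selects the equilibrium. There are three environments:

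- independent noise from a class that contains Tullock noise with any exponent;
- correlated lognormal noise, a multiplicative counterpart of the model of Lazear and Rosen [16];
- Tullock noise with $n\ge3$, where only ratios of performances may be used.

The last restriction produces a homogeneous CSF, as in [6]. It also makes the contest immune to common shocks, which is the classical argument for tournaments [9].

Our main result, Theorem 3.1, determines the attainable equilibrium outcomes in these environments up to closure. It yields the maximal total effort and, for distinct costs, the optimal rule or a limit of almost optimal rules (Theorem 4.1). The conclusions differ from those for lotteries. No player is excluded in the first environment when costs are distinct, or in the third when $r\le1$. In the latter case the solution has a closed form (Theorem 4.3).

We then measure the loss from using the lottery of [6], for $r=1$ (Theorem 5.1). It secures the fraction $e/4\approx0.68$ of the effort attainable by any rule. It secures about $0.84$ of the effort attainable by monotone rules based on ratios. Both constants are sharp. With three players, no monotone rule based on ratios does better than the lottery.

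Mathematically, the designer faces a bilevel program with an infinite-dimensional upper level and a nonconcave game at the lower level. Replacing such a game by first-order conditions can give wrong answers even with a single agent, see Azevedo and Wolff [1]. We show that, after a normalization, the rules satisfying all incentive constraints form a convex set. It then suffices to check global incentives for rules that solve a relaxed problem with a generic linear objective. These rules compare affine functions of likelihood ratios, as one expects from Holmström [10]. The check uses Prékopa's theorem, in the spirit of Caplin and Nalebuff [3], and an argument behind Ibragimov's theorem on unimodal convolutions [11].

Section 2 sets up the game and Section 3 characterizes its attainable outcomes. Section 4 computes optimal rules, and Section 5 compares them with lotteries. One technical lemma is proved in the appendix.

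Notation: $\Delta$ is the unit simplex in $\mathbb R^n$, $\mathbf e_i$ is the $i$-th unit vector, and $t^+=\max\{t,0\}$. Operations and inequalities on vectors are componentwise, and $c\cdot q$ is the scalar product.

## 2 The Contest Game with Noisy Performance

Let $N=\{1,\dots,n\}$ with $n\ge2$. The prize has value one. Player $i$ chooses an effort $x_i\ge0$ at cost $\beta_ix_i$, where $\beta_i>0$. We call $V_i=1/\beta_i$ his valuation. The designer observes the performances $y_i=x_ie^{\eta_i}$, where $\eta$ is a random vector.

A *rule* is a Borel map $p:[0,\infty)^n\to\Delta$ from performances to winning probabilities. It induces the CSF $x\mapsto\mathbb E\,p(xe^\eta)$ and the payoffs
$$\theta_i(x)=\mathbb E\,p_i(xe^{\eta})-\beta_ix_i .$$
A rule is *relative* if $p(cy)=p(y)$ for all $c>0$. It is *monotone* if $p_i$ is nonincreasing in $y_j$ whenever $j\ne i$.

*Tullock noise* with exponent $r>0$ means $\eta_i=-\frac1r\log T_i$, where the $T_i$ are independent standard exponential variables. Awarding the prize to the largest $\alpha_iy_i^r$ is then a monotone relative rule with CSF $\alpha_ix_i^r/\sum_j\alpha_jx_j^r$ for $x\neq0$. For $r=1$ this is the weighted lottery of [6].

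Each of the following environments comes with a random vector $s$ of *scores*.

**(A)** All rules are permitted. The $\eta_i$ are independent, with positive $C^1$ densities $f_i$. Each function $-f_i'/f_i$ is strictly increasing and concave, and the score $s_i=-f_i'(\eta_i)/f_i(\eta_i)$ has a log-concave density.

**(B)** All rules are permitted. The vector $\eta$ is centered normal with a nonsingular covariance matrix $\Sigma$, and $s=\Sigma^{-1}\eta$.

**(C)** Only relative rules are permitted, $n\ge3$, and the noise is Tullock noise. Here $s_i=r(1-nD_i)$, where $D=T/\sum_jT_j$ is uniform on $\Delta$.

Environment (A) contains Tullock noise for every $r>0$, with $s_i=r(1-T_i)$. The exponent may even differ across players.

It is convenient to measure performance against equilibrium effort. A *scheme* is a Borel map $\pi:\mathbb R^n\to\Delta$ that awards the prize as a function of $\eta$. In (C) we require $\pi$ to be invariant under adding a constant to all coordinates, so that it is a function of $D$. We identify schemes that agree almost everywhere, and put
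$$Q_i(t)=\mathbb E\,\pi_i(\eta+t\mathbf e_i),\qquad q_i=Q_i(0),\qquad z_i=\mathbb E[\pi_i(\eta)s_i].$$
The pair $(q,z)$ is the *outcome* of $\pi$. The number $Q_i(t)$ is the winning probability of player $i$ after he multiplies his effort by $e^t$.

**Lemma 2.1** *For every scheme, $Q_i$ is continuously differentiable and $Q_i'(0)=z_i$. Moreover, $\mathbb E s_i=0$.*

**Proof.** The density $f$ of $\eta$ is $C^1$ with integrable partial derivatives. In (A) this holds because each $f_i$ is log-concave, hence unimodal. By Fubini's theorem,
$$Q_i(t)-Q_i(0)=-\int_0^t\!\int\pi_i(u)\,\partial_if(u-\tau\mathbf e_i)\,du\,d\tau .$$
The inner integral is continuous in $\tau$, since translation is continuous in $L^1$. This gives $Q_i'(0)=z_i$ in (A) and (B).

In (C) it gives $Q_i'(0)=\mathbb E[\pi_i\,r(1-T_i)]$. The sum $\sum_jT_j$ has mean $n$ and is independent of $D$, so conditioning on $D$ yields $z_i$. Taking $\pi_i\equiv1$ shows $\mathbb Es_i=0$. □

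We call a scheme *incentive compatible* if
$$Q_i(t)\le q_i+z_i(e^t-1)\qquad\text{for all } i\in N,\ t\in\mathbb R. \tag{1}$$
Let $Z$ be the set of outcomes of all schemes, and $\Omega_0$ the set of outcomes of incentive compatible schemes. Define
$$\Omega=\{(q,z)\in Z\mid 0\le z\le q\}.$$
None of these sets depends on $\beta$. The outcome of a possibly mixed Nash equilibrium $X$ consists of its winning probabilities $q_i$ and its expected costs $z_i=\beta_i\mathbb EX_i$.

**Lemma 2.2**

*(a) The sets $Z$, $\Omega$ and $\Omega_0$ are compact and convex, and $\Omega_0\subseteq\Omega$. Some point of $Z$ satisfies $0<z<q$.*

*(b) The outcome of every equilibrium under a permitted rule belongs to $\Omega_0$.*

*(c) Let $\pi$ be incentive compatible with $z>0$, and put $x_i^*=V_iz_i$. Define $p(y)=\pi(\log(y/x^*))$ for $y>0$. For other $y$, split the prize equally among the players with positive performance, or among all players if $y=0$. Then $p$ is permitted, and $x^*$ is an equilibrium with outcome $(q,z)$.*

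**Proof.** (a) The schemes form a convex, weak\* compact set of vector-valued $L^\infty$ functions on $\mathbb R^n$, or on $\Delta$ in case (C). The numbers $Q_i(t)$ and $z_i$ are integrals of $\pi_i$ against integrable functions. They are therefore linear and weak\* continuous in $\pi$, which gives compactness and convexity.

Letting $t\to\infty$ and $t\to-\infty$ in (1) gives $0\le z_i\le q_i$. The scheme $\pi_i(u)=e^{u_i}/\sum_je^{u_j}$ has $z_i=\mathbb E[\pi_i(1-\pi_i)]\in(0,q_i)$.

(b) Let $X$ be an equilibrium under $p$. Expected efforts are finite, because zero effort gives a nonnegative payoff. Consider the scheme
$$\pi(u)=\mathbb E\,p(Xe^u). \tag{2}$$
Playing $e^tX_i$ instead of $X_i$ earns player $i$ the payoff $Q_i(t)-e^t\beta_i\mathbb EX_i$. This is maximal at $t=0$. Hence $\beta_i\mathbb EX_i=Q_i'(0)$, and (1) follows.

(c) The effort $e^tx_i^*$ earns $Q_i(t)-e^tz_i\le q_i-z_i$. Zero effort earns $0\le q_i-z_i$. □

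## 3 Effort Maximization: Attainable Outcomes

The set $\Omega$ imposes two conditions on each player. His expected cost must equal his marginal incentive $\mathbb E[\pi_is_i]$, and his payoff must be nonnegative. It ignores the continuum of constraints in (1). These constraints rule out many schemes, but they rule out no outcome.

**Theorem 3.1** *In each of the environments (A), (B), (C) we have $\Omega_0=\Omega$. Consequently:*

*(a) The outcome of every pure or mixed equilibrium under a permitted rule lies in $\Omega$.*

*(b) Every $(q,z)\in\Omega$ with $z>0$ is the outcome of a pure equilibrium under a permitted rule. Such points are dense in $\Omega$.*

The proof rests on a special class of schemes. Let $K\subseteq N$ be nonempty and $a,b\in\mathbb R^n$. Suppose that the *indices*
$$I_i=a_i+b_is_i,\qquad i\in K,$$
are almost surely pairwise distinct. The associated *index scheme* awards the prize to the member of $K$ with the largest index.

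**Lemma 3.2** *In (A), (B) or (C), consider an index scheme and a player with $q_i>0$ and $z_i\ge0$. Then*
$$Q_i(t)\le q_i\exp(tz_i/q_i)\qquad\text{for all }t\in\mathbb R .$$

The proof is given in Appendix A.

**Corollary 3.3** *Every index scheme whose outcome lies in $\Omega$ is incentive compatible.*

**Proof.** If $q_i=0$, then $\pi_i=0$ almost everywhere and both sides of (1) vanish. Otherwise $\rho=z_i/q_i\in[0,1]$. Concavity of $w\mapsto w^\rho$ gives $e^{\rho t}\le1+\rho(e^t-1)$, so Lemma 3.2 implies (1). □

Next we show that index schemes solve the relaxed problem for almost every linear objective.

**Lemma 3.4** *Let $c,d\in\mathbb R^n$ be such that the numbers $c_i+d_i^+$ are pairwise distinct. Exactly one scheme has an outcome that maximizes $c\cdot q+d\cdot z$ over $\Omega$, and it is an index scheme.*

**Proof.** By Lemma 2.2 (a), a maximizer exists and Slater's condition holds for the constraints $0\le z\le q$. The multiplier theorem of convex programming [19, Section 28] therefore gives vectors $\lambda,\mu\ge0$ with two properties. First, every maximizer satisfies
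$$\lambda_iz_i=\mu_i(q_i-z_i)=0\qquad(i\in N). \tag{3}$$
Second, every maximizer also maximizes $a\cdot q+b\cdot z$ over all of $Z$, where
$$a=c+\mu,\qquad b=d-\mu+\lambda .$$
Since $a\cdot q+b\cdot z=\mathbb E\sum_i\pi_iI_i$, a maximizing scheme almost surely gives the prize only to players with the largest index.

Put $K=\{i\mid\lambda_i\mu_i=0\}$. By (3), $q_i=0$ for $i\notin K$. It remains to exclude ties within $K$.

For $i\ne j$ the pair $(s_i,s_j)$ has a density; in (C) this uses $n\ge3$. A tie between $i$ and $j$ can thus have positive probability only if $b_i=b_j=0$ and $a_i=a_j$. For $i\in K$, however, $b_i=0$ forces $\mu_i=d_i^+$ and hence $a_i=c_i+d_i^+$. These numbers are distinct. Every maximizing scheme therefore equals the index scheme given by $K$, $a$ and $b$. □

**Proof of Theorem 3.1.** By Lemma 3.4 and Corollary 3.3, the compact convex sets $\Omega_0\subseteq\Omega$ have the same support function on a dense set of directions $(c,d)$. Support functions of compact sets are continuous, so $\Omega_0=\Omega$. Statements (a) and (b) follow from Lemma 2.2. For density, take convex combinations with a point satisfying $0<z<q$. □

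Log-concavity of the noise alone does not suffice for the theorem.

**Example 3.5** Let $n=2$, and let $\eta_1,\eta_2$ be independent with the logistic distribution function $1/(1+e^{-4u})$. Then $s_i=4U_i$ with $U_i$ uniform on $[-1,1]$. The proofs of Lemmas 2.1 and 2.2 still apply.

Let player 2 win if $U_2>5U_1+3$. This scheme has $q=(\frac45,\frac15)$ and $z=(\frac{47}{75},\frac2{15})$, so its outcome is in $\Omega$. It is the only scheme with this outcome, since it uniquely maximizes $12q_1+5z_1+z_2$.

Given $U_2$, player 2 wins with probability $(U_2+2)/10$. Hence $Q_2(t)\ge\frac1{10}>\frac1{15}=q_2-z_2$ for all $t$, and (1) fails as $t\to-\infty$. Thus $\Omega_0\neq\Omega$. ◇

## 4 Effort Maximization: Computation of an Optimal Rule

Let $F^*$ be the supremum of expected total effort over all permitted rules and all their pure or mixed equilibria.

**Theorem 4.1** *Consider one of the environments (A), (B), (C).*

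*(a) We have*
$$F^*=\max_{(q,z)\in\Omega}V\cdot z=\min\Big\{\mathbb E\max_{i\in N}\,(a_i+b_is_i)\ \Big|\ a\ge0,\ a+b\ge V\Big\}. \tag{4}$$

*(b) Suppose that the $V_i$ are pairwise distinct, and let $(a,b)$ attain the minimum. Exactly one scheme attains the maximum, namely the index scheme with coefficients $(a,b)$ and*
$$K=\{i\mid a_i(a_i+b_i-V_i)=0\}.$$
*If its outcome has $z>0$, then $F^*$ is attained in a pure equilibrium.*

*(c) In (A) with pairwise distinct $V_i$, the condition $z>0$ always holds, so all players are active. The minimizer can be chosen with $0<b\le V$ and $a=V-b$.*

**Proof.** (a) The first equality follows from Theorem 3.1. For a feasible $(a,b)$ and a scheme with outcome in $\Omega$,
$$V\cdot z\le a\cdot(q-z)+(a+b)\cdot z=\mathbb E\sum_i\pi_iI_i\le\mathbb E\max_iI_i. \tag{5}$$
Take multipliers as in the proof of Lemma 3.4 for $c=0$ and $d=V$. Their existence does not require distinct valuations. They give a feasible pair with $a=\mu$ and $a+b=V+\lambda$, for which (5) holds with equality at a maximizer.

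(b) Equality holds in (5) for any minimizer and any maximizer. Hence $\mu=a$ and $\lambda=a+b-V$ have the two properties used in the proof of Lemma 3.4, and that proof identifies the scheme. Now apply Corollary 3.3 and Lemma 2.2 (c).

(c) The scores are independent and have mean zero. By Jensen's inequality, the convex function $b_i\mapsto\mathbb E\max_jI_j$ is smallest at $b_i=0$. In a minimizer we may therefore replace $b_i$ by $(V_i-a_i)^+$, and then $a_i$ by $\min\{a_i,V_i\}$. Doing so for each $i$ gives $0\le b\le V$ and $a=V-b$.

Each score is unbounded below, being a strictly increasing concave function of $\eta_i$. Suppose that some coefficients $b_j$ vanish, and let $i$ have the largest valuation among these players. With positive probability all other indices lie below $I_i=V_i$, so $q_i>0$. But $\pi_i$ does not depend on $\eta_i$, so $z_i=0$. This contradicts $a_i(q_i-z_i)=0$. Hence $b>0$.

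By the same unboundedness, every player wins with positive probability. His winning probability given $\eta_i$ is nondecreasing and tends to zero as $\eta_i\to-\infty$. Its covariance with $s_i$, which is $z_i$, is therefore positive. □

For distinct valuations this gives the following procedure. It needs no search over sets of active players.

**Algorithm 4.2**

(S.1) Solve the convex minimization problem in (4).

(S.2) Form the index scheme of Theorem 4.1 (b) and compute $z_i=\mathbb E[\pi_is_i]$.

(S.3) If $z>0$, announce the rule of Lemma 2.2 (c). Otherwise, first replace $\pi$ by $(1-\varepsilon)\pi+\varepsilon\pi'$, where $\pi'$ is incentive compatible with $z'>0$.

A scheme $\pi'$ as in (S.3) exists by Theorem 3.1. The resulting total effort is $F^*$ in the first case and at least $(1-\varepsilon)F^*$ in the second.

The intercept $a_i$ is the multiplier of the participation constraint, so only players with zero payoff receive a positive one. For Tullock noise in (A) with $r\le1$, these constraints are slack, and we recover Kirkegaard's rule $a=0$, $b=V$. For relative rules and $r\le1$ the solution is explicit.

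**Theorem 4.3** *Consider (C) with $r\le1$ and arbitrary $\beta>0$. Put*
$$m(t)=\frac1n\sum_{j=1}^n\min\{1,\beta_jt\}.$$
*The optimal scheme is unique, all players are active, and*
$$F^*=r\int_0^\infty\big(1-m(t)^{n-1}\big)\,dt,\qquad x_i^*=r\,\frac{n-1}{n}\,\beta_i\int_0^{V_i}t\,m(t)^{n-2}\,dt. \tag{6}$$
*For $y>0$, an optimal rule computes $\tau_j=(x_j^*/y_j)^r$ and the average $\bar\tau$ of these numbers. It awards the prize to the player with the largest $V_i(\bar\tau-\tau_i)$.*

**Proof.** The index scheme with $K=N$, $a=0$ and $b=V$ is the unique maximizer of $V\cdot z$ among all schemes. The scores sum to zero, so the winner's score lies almost surely in $(0,r)\subseteq(0,1)$. The outcome thus belongs to $\Omega$, and the scheme is incentive compatible by Corollary 3.3.

Since $D$ is uniform on $\Delta$, for $t\ge0$ we have
$$\mathbb P\Big(\max_iV_i(1-nD_i)\le t\Big)=\mathbb P\Big(D_i\ge\tfrac1n(1-\beta_it)^+\text{ for all }i\Big)=m(t)^{n-1}.$$
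This gives the formula for $F^*=\mathbb E\max_iV_is_i$. Ties have probability zero, so $z_i=\partial F^*/\partial V_i$. Differentiating under the integral gives the formula for $x_i^*=V_iz_i$, which is positive. The rule is that of Lemma 2.2 (c). □

**Example 4.4** Table 1 evaluates (6) with $r=1$ for four of the seven-player instances in [6]. The lottery values are taken from there. ◇

| $\beta$ | Best lottery | Active players | Best relative rule | Active players |
|---|---|---|---|---|
| $(1,2^3,\dots,7^3)$ | 0.2836 | 3 | 0.3625 | 7 |
| $(1,2^2,\dots,7^2)$ | 0.3224 | 3 | 0.3909 | 7 |
| $(1,2,\dots,7)$ | 0.4208 | 4 | 0.4701 | 7 |
| $(1,1,\dots,1)$ | 0.8571 | 7 | 0.8571 | 7 |

Table 1: Total effort and participation for $r=1$

The next two examples concern exponents above one.

**Example 4.5** Take Tullock noise and relative rules. If $n=2$, the proofs of Section 2 still apply, and $s_2=-s_1$. Hence $z_1=z_2\le\min\{q_1,q_2\}\le\frac12$. Total effort is at most $(V_1+V_2)/2$ for every $r$.

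A third player removes this barrier. Let $n\ge3$ and $V_1=\max_iV_i$. Choose a ball $B$ in the relative interior of $\Delta$ whose center has $D_1=\frac3{2n}$ and $D_2=\frac1n$. For large $r$ there is an $\varepsilon\le1$ with $\varepsilon\,\mathbb P(D\in B)=\frac2{r+2}$.

Put $\pi_2=\varepsilon\mathbf 1_B(D)$ and $\pi_1=1-\pi_2$. Then $z_1=q_1=\frac r{r+2}$, and all other $z_j$ vanish. By (4), $F^*\ge\frac r{r+2}V_1$. Since always $F^*\le V_1$, we obtain $F^*\to V_1$ as $r\to\infty$. ◇

**Example 4.6** Take Tullock noise in (A) with $r=3$, $n=2$ and $V=(1,\frac12)$. Let $h\approx1.437$ be the positive root of $e^h=2h+\frac43$. Put $b_1=2b_2=1/(6h-2)$ and $a=V-b\ge0$.

In the corresponding index scheme, player 2 wins if $T_1>h+T_2/2$. Direct integration gives $z_2=q_2=1/(3h+2)$ and $z_1=q_1$. Equality holds in (5), so
$$F^*=1-\frac1{6h+4}\approx0.921,$$
and this value is attained in a pure equilibrium. By Example 4.5, no equilibrium of a weighted Tullock contest yields more than $0.75$. ◇

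## 5 Effort Maximization: Comparison with Weighted Lotteries

In this section the noise is Tullock noise with $r=1$, and $n\ge3$. Let $L$ be the maximal total effort of a weighted lottery, the quantity studied in [6]. Following Fu and Wu [8], we write it in terms of winning probabilities:
$$L=\max_{w\in\Delta}\sum_iV_iw_i(1-w_i). \tag{7}$$
Indeed, the first-order conditions of a lottery give $x_i=V_iw_i(1-w_i)$. Conversely, any $w\in\Delta$ other than a vertex arises from the weights $\alpha_i=\beta_i/(1-w_i)$.

Let $F_{\rm mon}$, $F_{\rm rel}$ and $F_{\rm all}$ be the suprema of equilibrium total effort over monotone relative rules, relative rules and all rules. Then $L\le F_{\rm mon}\le F_{\rm rel}\le F_{\rm all}$. Put
$$\psi(c)=\frac{1-e^{-c}}c-e^{-c},\qquad\psi^*=\max_{c>0}\psi(c)\approx0.2984 .$$

**Theorem 5.1** *For Tullock noise with $r=1$ and $n\ge3$, the following statements hold.*

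*(a) $L=F_{\rm rel}$ if and only if all valuations are equal.*

*(b) If $n=3$, then $L=F_{\rm mon}$ for all valuations. For every $n\ge4$ there are valuations with $L<F_{\rm mon}$.*

*(c) $F_{\rm mon}\le4\psi^*L$ and $F_{\rm all}\le(4/e)L$. No smaller constants are valid for all $n$ and $V$, even if $F_{\rm all}$ is replaced by $F_{\rm rel}$.*

We first bound the incentive that a monotone relative rule can give to one player. If $p$ is such a rule, regard the scheme (2) as a function of $T$. It is homogeneous of degree zero, and $\pi_j$ is nondecreasing in $T_k$ for $k\ne j$.

**Lemma 5.2** *Let $\pi$ be a scheme with these two properties, and let $0<q_i<1$. Define $c>0$ by $1-q_i=(1-e^{-c})/c$. Then $z_i\le\psi(c)$. If $n=3$, then $z_i\le q_i(1-q_i)$.*

**Proof.** Put
$$S=\sum_{j\ne i}T_j,\qquad R=T_i/S,\qquad W=(T_j/S)_{j\ne i}. \tag{8}$$
The vector $W$ is uniform on its simplex and independent of $(T_i,S)$. The variable $R$ has density $(n-1)(1+u)^{-n}$. Let $\ell(u)=1-\mathbb E\,\pi_i(u,W)$ be the probability that $i$ loses given $R=u$. Here the argument $T_i$ is listed first.

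*Step 1: $\ell(u)/u$ is nonincreasing.* With $v=1/u$, homogeneity gives
$$\ell(u)/u=\sum_{j\ne i}v\,\mathbb E\,\pi_j(1,vW).$$
The coordinate $W_j$ has density $(n-2)(1-w)^{n-3}$. The other coordinates equal $(1-W_j)W'$, with $W'$ independent of $W_j$. Listing $T_j$ second, we get
$$v\,\mathbb E\,\pi_j(1,vW)=(n-2)\int_0^v\Big(1-\frac tv\Big)^{n-3}\,\mathbb E\,\pi_j\big(1,t,(v-t)W'\big)\,dt .$$
The range of integration and both nonnegative factors of the integrand are nondecreasing in $v$. This proves Step 1.

*Step 2: a comparison.* Let $U>0$ have a density, and let $\sigma$ be decreasing on $[0,\infty)$ with $\sigma(U)$ integrable. Let $g$ take values in $[0,1]$, with $g(u)/u$ nonincreasing. Suppose that $g_c(u)=\min\{1,u/c\}$ satisfies $\mathbb Eg_c(U)=\mathbb Eg(U)$.

The difference $g-g_c$ is nonnegative to the left of some $u_0\in[0,c]$ and nonpositive to its right. Hence $(g-g_c)(\sigma-\sigma(u_0))\ge0$. Taking expectations gives
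$$-\mathbb E[g(U)\sigma(U)]\le-\mathbb E[g_c(U)\sigma(U)]. \tag{9}$$

*Step 3: the two bounds.* Take $U=T_i$, $\sigma(u)=1-u$ and $g(u)=\mathbb E\,\ell(u/S)$. By Step 1, $g(u)/u$ is nonincreasing. The left side of (9) is $z_i$. Moreover $\mathbb Eg_c(U)=(1-e^{-c})/c$, and the right side of (9) is $\frac1c\int_0^cue^{-u}\,du=\psi(c)$.

For $n=3$ take instead $U=R$, $\sigma(u)=1-\frac{3u}{1+u}$ and $g=\ell$. Now $\mathbb Eg_c(U)=\frac1{1+c}$, so we choose $c=q_i/(1-q_i)$. Integration by parts in (9) gives
$$z_i\le\frac1c\int_0^c\frac{2u}{(1+u)^3}\,du=\frac c{(1+c)^2}=q_i(1-q_i).\qquad\square$$

**Proof of Theorem 5.1.** *Part (a).* For equal valuations, (6) and (7) both give $V_1(n-1)/n$.

Conversely, let $L=F_{\rm rel}$. The scheme of an optimal lottery with winning probabilities $w$ selects the smallest $D_i/w_i$. It must agree with the unique optimal scheme of Theorem 4.3. Hence $w>0$, and the closed winning regions of the two schemes coincide.

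The point $D=w$ belongs to all these regions, so all indices $V_i(1-nw_i)$ are equal. Since $\sum_i(1-nw_i)=0$, this forces $w_i=1/n$. Now take a point with $D_i=D_j<1/n$ and all other coordinates equal. It lies in the regions of both $i$ and $j$, which gives $V_i=V_j$.

*Upper bounds in (b) and (c).* If $q_i\in\{0,1\}$, then $z_i=0$. For $n=3$, Lemma 5.2 and (7) therefore give $F_{\rm mon}\le L$.

For (c), put $w_i=\min\{q_i,\frac12\}$. This vector can be raised to a point of $\Delta$ with all entries at most $\frac12$, and doing so does not lower any $w_i(1-w_i)$. It thus suffices to prove
$$z_i\le C\,w_i(1-w_i) \tag{10}$$
with the relevant constant $C$.

For an arbitrary scheme with given $q_i$, the expectation $z_i=\mathbb E[\pi_i(1-T_i)]$ is largest when $i$ wins exactly for the smallest values of $T_i$. Hence $z_i\le-(1-q_i)\log(1-q_i)$. This is always at most $1/e$. For $q_i\le\frac12$ it is at most $2\log2\cdot q_i(1-q_i)$. Since $2\log2<4/e$, we obtain (10) with $C=4/e$.

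For a monotone relative rule and $q_i\ge\frac12$, Lemma 5.2 gives (10) with $C=4\psi^*$. If $0<q_i<\frac12$, the number $c$ of that lemma is below $1.6$. We have
$$\frac{\psi(c)}{q_i(1-q_i)}-1=\frac{2\cosh c-2-c^2}{c(e^c-1)-2\cosh c+2}.$$
Numerator and denominator are power series with nonnegative coefficients. The numerator divided by $c^4/12$ is increasing, and it is below $1.09$ at $c=1.6$. The denominator divided by $c^4/12$ is at least
$$\frac6c+1+\frac c2+\frac{c^2}{15},$$
which decreases on $(0,1.6]$ and exceeds $5.72$ there. Therefore $\psi(c)/(q_i(1-q_i))<1.191<4\psi(1.8)\le4\psi^*$, and (10) follows.

*Lower bounds in (b) and (c).* Let $V=(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon$ small. Then $L\le\frac14+\varepsilon$. Since $m(t)\le(n-1+t)/n$ on $[0,1]$, formula (6) gives $F_{\rm rel}\ge(1-1/n)^n$. The constant $4/e$ is therefore sharp.

For monotone rules, fix $\gamma>0$ and an integer $1\le k\le n-1$. Serve the players in increasing order of $T_1,\gamma T_2,\dots,\gamma T_n$, breaking ties by player number. Each player $j\ge2$ receives winning probability $1/k$ as long as any is left. Player 1 receives all that is left at his turn. The last player in the order gets nothing.

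Each $\pi_j$ is nonincreasing in $T_j$. Hence $Q_j(\log x)$ is a mixture of the concave functions $1-e^{-ux}$, $u\ge0$, and (1) holds. These mixtures are nonconstant, so $z>0$. Apply the same procedure with $T_j$ replaced by $x_j^*/y_j\in(0,\infty]$, where $x_j^*=V_jz_j$. This defines a monotone relative rule. As in Lemma 2.2 (c), $x^*$ is an equilibrium, so $F_{\rm mon}\ge z_1$.

For $n=4$ and $k=\gamma=2$, writing $x=2e^t$, we find
$$Q_1(t)=\frac x{x+3}+\frac{3x}{2(x+2)(x+3)},\qquad z_1=\frac{51}{200}>\frac14 .$$
This proves (b) for $n=4$. For $n>4$, use the same rule and never award the prize to the additional players.

Finally, let $n=k^2+1$ and $\gamma=ck$. Then $\pi_1=(1-M/k)^+$, where $M$ is the number of players ahead of player 1. Given $T_1$, it is binomial with parameters $k^2$ and $1-e^{-T_1/(ck)}$. As $k\to\infty$, we have $M/k\to T_1/c$ in probability. By dominated convergence,
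$$z_1\to\mathbb E\big[(1-T_1/c)^+(1-T_1)\big]=\psi(c).$$
Hence the constant $4\psi^*$ is sharp. □

## 6 Final Remarks

We have solved the effort maximization problem over all award rules for Tullock and lognormal noise, at every noise level. The equilibrium constraints reduce to one first-order condition and one participation condition per player, and mixed equilibria offer the designer no additional expected effort. Since Theorem 3.1 describes the whole set of outcomes, it applies to any continuous objective in expected efforts and winning probabilities.

For $r=1$, the results show that the exclusion of weak players in [6] comes from the restriction to lotteries. They also justify that restriction for three players, if the designer insists on a monotone relative rule.

Some questions remain open. Our upper bounds hold for every equilibrium, but we have not shown that the optimal rules have a unique equilibrium. In (B) and (C) we have not imposed monotonicity, and we prove attainment of the supremum only under the conditions of Theorems 4.1 (b) and 4.3. For $n\ge4$, Theorem 5.1 gives the largest possible gain from monotone relative rules, but not the best such rule for given valuations.

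## References

[1] E.M. Azevedo and I. Wolff: *Broad validity of the first-order approach in moral hazard.* arXiv:2506.18873.

[2] M.R. Baye and H.C. Hoppe: *The strategic equivalence of rent-seeking, innovation, and patent-race games.* Games and Economic Behavior 44, 2003, pp. 217–226.

[3] A. Caplin and B. Nalebuff: *Aggregation and imperfect competition: On the existence of equilibrium.* Econometrica 59, 1991, pp. 25–59.

[4] M. Drugov, D. Ryvkin, and J. Zhang: *Tournaments with a standard.* arXiv:2412.01139.

[5] J. Franke, C. Kanzow, W. Leininger, and A. Schwartz: *Effort maximization in asymmetric contest games with heterogeneous contestants.* Economic Theory 52, 2013, pp. 589–630.

[6] J. Franke, C. Kanzow, W. Leininger, and A. Väh: *Effort maximization in asymmetric N-person contest games.* Ruhr Economic Papers 130, 2009.

[7] J. Franke, W. Leininger, and C. Wasser: *Optimal favoritism in all-pay auctions and lottery contests.* European Economic Review 104, 2018, pp. 22–37.

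[8] Q. Fu and Z. Wu: *On the optimal design of biased contests.* Theoretical Economics 15, 2020, pp. 1435–1470.

[9] J.R. Green and N.L. Stokey: *A comparison of tournaments and contracts.* Journal of Political Economy 91, 1983, pp. 349–364.

[10] B. Holmström: *Moral hazard and observability.* Bell Journal of Economics 10, 1979, pp. 74–91.

[11] I.A. Ibragimov: *On the composition of unimodal distributions.* Theory of Probability and Its Applications 1, 1956, pp. 255–260.

[12] H. Jia: *A stochastic derivation of the ratio form of contest success functions.* Public Choice 135, 2008, pp. 125–130.

[13] R. Kirkegaard: *Contest design with stochastic performance.* American Economic Journal: Microeconomics 15, 2023, pp. 201–238.

[14] R. Kirkegaard: *Microfounded contest design.* Working paper, University of Guelph.

[15] I. Letina, S. Liu, and N. Netzer: *Optimal contest design: Tuning the heat.* Journal of Economic Theory 213, 2023, 105616.

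[16] E.P. Lazear and S. Rosen: *Rank-order tournaments as optimum labor contracts.* Journal of Political Economy 89, 1981, pp. 841–864.

[17] J. Morgan, J. Tumlinson, and F. Várdy: *The limits of meritocracy.* Journal of Economic Theory 201, 2022, 105414.

[18] A. Prékopa: *On logarithmic concave measures and functions.* Acta Scientiarum Mathematicarum (Szeged) 34, 1973, pp. 335–343.

[19] R.T. Rockafellar: *Convex Analysis.* Princeton University Press, 1970.

[20] G. Tullock: *Efficient rent seeking.* In J. Buchanan, R. Tollison, and G. Tullock (eds.): *Toward a Theory of the Rent-Seeking Society.* Texas A&M University Press, 1980, pp. 97–112.

[21] G. Valvassori Bolgè: *Optimal large-contest design.* arXiv:2601.19331.

## A Proof of Lemma 3.2

We use Prékopa's theorem [18]: if a nonnegative function $G(t,u)$ is jointly log-concave, then $t\mapsto\int G(t,u)\,du$ is log-concave. In particular, a log-concave density has a log-concave distribution function.

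If $Q_i$ is log-concave, the lemma is the tangent inequality for $\log Q_i$ at zero. All translates of the law of $\eta$ have the same null sets, so ties between indices can be ignored for every $t$. Note that $q_i>0$ implies $i\in K$.

**Environment (A).** Write $\sigma=-f_i'/f_i$, and let $H_j$ be the distribution function of $I_j$. It is nondecreasing and log-concave, also when $I_j$ is constant. By independence,
$$Q_i(t)=\int g(u)f_i(u-t)\,du,\qquad g(u)=\prod_{j\in K\setminus\{i\}}H_j\big(a_i+b_i\sigma(u)\big).$$
If $b_i\ge0$, then $a_i+b_i\sigma$ is concave, so $g$ is log-concave. Since $f_i$ is log-concave, so is $Q_i$.

If $b_i<0$, then $g$ is nonincreasing while $\sigma$ is strictly increasing. The covariance $z_i$ of $g(\eta_i)$ and $\sigma(\eta_i)$ is then negative unless $g$ is almost everywhere constant. As $z_i\ge0$, the function $Q_i$ is constant and the claim holds.

**Environment (B).** The indices are affine in $\eta$, so player $i$ wins on a convex polyhedron $P$. Hence $Q_i(t)=\int\mathbf 1_P(u)f(u-t\mathbf e_i)\,du$ is log-concave.

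**Environment (C).** After multiplication by $\sum_kT_k$, each inequality $I_i\ge I_j$ is linear and homogeneous in $T$. In the variables (8), player $i$ therefore wins exactly when $(R,W)$ lies in a convex set $P$. By Prékopa's theorem, $g(u)=\mathbb P((u,W)\in P)$ is log-concave on $(0,\infty)$. Moreover,
$$Q_i(t)=\mathbb E\,g(e^{-rt}R).$$

Put $\kappa=z_i/(rq_i)$. Since $z_i\ge0$ and $s_i<r$, we have $0\le\kappa<1$. Define
$$h(v)=e^{\kappa v}g(e^v),\qquad k(v)=(n-1)\,e^{(1-\kappa)v}(1+e^v)^{-n}.$$
The density of $\log R$ is $e^{\kappa v}k(v)$. A change of variables gives
$$\Psi(\tau):=e^{-\kappa\tau}Q_i(\tau/r)=\int h(v)\,k(v+\tau)\,dv .$$
The choice of $\kappa$ implies $\Psi'(0)=0$. We must show that $\Psi$ is maximal at zero.

The function $k$ is log-concave, vanishes at $\pm\infty$, and satisfies $|k'|\le nk$. In particular, $k(v+\tau)\le e^{n|\tau|}k(v)$. Since $hk$ is integrable, we may differentiate under the integral and use Fubini's theorem below.

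The function $u^\kappa g(u)$ is log-concave. The sets $\{h>c\}$, $0<c<\sup h$, are therefore nested nonempty intervals. Let $l_c\le u_c$ be their endpoints in $[-\infty,\infty]$. By compactness, some $v_0\in[-\infty,\infty]$ satisfies $l_c\le v_0\le u_c$ for all $c$. Writing $h$ as the integral of the indicators of these intervals, we obtain
$$\Psi'(\tau)=\int_0^{\sup h}\big[k(u_c+\tau)-k(l_c+\tau)\big]\,dc .$$

Let $\tau>0$. The ratio $\Lambda(v)=k(v+\tau)/k(v)$ is bounded and, by log-concavity, nonincreasing. It thus extends to $[-\infty,\infty]$, and
$$k(u_c+\tau)\le\Lambda(v_0)\,k(u_c),\qquad k(l_c+\tau)\ge\Lambda(v_0)\,k(l_c).$$
Hence $\Psi'(\tau)\le\Lambda(v_0)\Psi'(0)=0$. For $\tau<0$ the ratio is nondecreasing, the inequalities reverse, and $\Psi'(\tau)\ge0$.

It follows that $\Psi(\tau)\le\Psi(0)=q_i$ for all $\tau$. Setting $\tau=rt$ gives $Q_i(t)\le q_i\exp(tz_i/q_i)$. □
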